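# Bottom-K Sketches Are Universal, up to a Polynomial, for Overlap Queries on Many Streams with Repetitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlaps between large data streams are commonly estimated from the smallest hash values of each stream. We ask whether any other method can do much better. We consider every query on $k$ sets whose answer depends only on the region sizes of their Venn diagram. Items arrive in worst-case order and may repeat, and the universe size is at least quadratic in the number of distinct elements. We prove that a one-pass algorithm with $m$ bits or qubits can be replaced, with a small additional error, by an estimator that sees only the $\mathrm{poly}(k,m)$ smallest hash values of each set. For a $p$-pass algorithm, $\mathrm{poly}(k,p,m)$ values suffice if a second pass records which sets contain the sampled elements. Thus, for these queries and up to polynomial factors in memory, all passes after the second can be eliminated, and so can quantum memory. The sketch size is independent of the set sizes. It is polynomial in $k$, although the diagram has $2^k-1$ regions.

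## 1 Introduction

A system that monitors large data streams can keep only a short summary of each one. For questions about distinct elements, the usual summary is obtained by hashing the elements and keeping a few extreme hash values. It ignores repetitions and arrival order, and summaries built at different sites can be merged.

Cohen, Katzir and Yehezkel [8] asked for the best estimator of the intersection size of two streams. They derived the likelihood of a pair of max sketches, its maximizer, and its Cramér–Rao bound. Their bound describes the best use of that sketch. It leaves open whether a different summary could answer questions that hash-based samples cannot.

We study this question for any number of sets $A_1,\dots,A_k$. The *type* of an element $x$ is $T(x)=\{i:x\in A_i\}$. The *Venn vector* $\theta$ lists the number of elements of each nonempty type. An *overlap query* specifies, for each $\theta$, which answers from some finite set are acceptable. This covers exact, approximate and promise problems.

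For example, let $A_i$ be the set of flows seen by router $i$. The type of a flow is its route. The number of flows common to some routers, the number of distinct routes, and the entropy of the route distribution are all overlap queries. Repetitions are unavoidable here, because a flow consists of many packets.

Our results assume that the algorithm works for every arrival order, that an item may occur twice, and that the universe size is at least quadratic in the number of distinct elements. We count memory only; time and random bits are free. The main contributions are these:

1. Every one-pass algorithm for an overlap query, with $m$ bits or qubits, can be replaced by an estimator that uses the $\mathrm{poly}(k,m)$ smallest hash values of each set.
2. Every such algorithm with $p$ passes can be replaced by two classical passes. The first samples $\mathrm{poly}(k,p,m)$ elements of each set, and the second finds their types.
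3. Sampling lower bounds therefore imply multi-pass quantum streaming lower bounds. As an example, approximating the number of distinct routes within a factor $2^{k/5}$ requires $pm=2^{\Omega(k)}$.
4. The repetitions, the second pass, and a superlinear loss in $p$ are all necessary. The repetitions can be dropped for queries that tolerate a small fraction of extra elements.

The estimator is the same for every query. It expands the sketches into a synthetic stream and runs the given algorithm on that stream. The difficulty is that $\mathrm{poly}(k)$ samples cannot estimate a vector with $2^k-1$ coordinates, so the synthetic Venn vector may be very far from the true one. We show that a small-memory algorithm cannot detect the difference. Its acceptance probability, suitably averaged, has very small second differences in every coordinate. Hence it barely changes when each element is replaced by a random number of copies with mean one.

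Section 2 reviews earlier work. Section 3 gives the model, the scheme and the main theorem. Section 4 proves the theorem, with two calculations left to the Appendix. Section 5 presents consequences and limits, and Section 6 concludes.

## 2 Related Work and Previous Schemes

Broder [4] used the smallest hash values of two sets to estimate their resemblance. Beyer et al. [3] used them to estimate the sizes of set expressions. Likelihood methods for related sketches appear in [8, 9]. Lower bounds against all summaries are known for particular queries, including cardinality [15] and the intersection size of two or more sets [21].

Several results give a normal form for a whole class of algorithms. Turnstile algorithms can be converted to linear sketches [19, 16], and these conversions rely on deletions. Feldman et al. [10] convert deterministic streaming algorithms for total order-invariant functions to mergeable form. Closest in spirit to our one-pass result is the work of E. Cohen et al. [7]. They show that a union-composable or linear sketch is determined by a small pool of keys, once a random base set is added to the input. Our padding plays a role similar to their base set, but we assume no algebraic structure in the algorithm.

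Ghazi, Kamath and Sudan [11] characterize the two-party communication complexity of permutation-invariant functions, up to a polynomial and an additive logarithm. Guan et al. [13] show that the quantum and classical complexities of these functions are polynomially related, up to logarithmic factors. Both works concern two sets, so the Venn vector has three coordinates.

In the query model, permutation invariance excludes exponential quantum speedups [1, 6]. The proof in [6] uses Zhandry's small-range distributions [24], which our synthetic input resembles. Those arguments need the algorithm to make few queries, whereas a streaming algorithm reads its entire input. Exponential quantum savings in streaming memory do occur for graph problems [17].

Our proof borrows several tools:

- the product expansion of a quantum protocol [18];
- Markov's inequality for polynomials bounded at integer points, as in [20];
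- Razborov's polynomial method for symmetric predicates [22], which Lemma 3 adapts;
- the information argument for random access codes [2], used in Lemma 5.

The new steps are the use of repetitions to imitate padding, and a smoothness bound for padded inputs that is polynomial in the number of sets (Lemma 6).

## 3 A Universal Scheme for Overlap Queries

Table 1 lists the main notation.

| value | notation |
|---|---|
| universe | $U$ |
| number of sets, passes, qubits | $k,\ p,\ m$ |
| size of $A_i$ | $N_i$ |
| size of $A_1\cup\dots\cup A_k$ | $u$ |
| hash values kept per set | $K$ |
| simulation error | $\varepsilon$ |

*Table 1: Notation*

### 3.1 Algorithms and Sketches

A stream is a sequence of *items* $(i,x)\in[k]\times U$. The set $A_i$ consists of all $x$ such that $(i,x)$ occurs.

An algorithm has free access to a random string and keeps $m\ge1$ qubits between items. On reading an item, it applies a quantum channel determined by the item, the pass number and the random string. It may also apply a channel at the end of each pass. After $p$ passes over the same stream, it measures its memory to obtain an answer.

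A classical randomized algorithm with $m$ bits is a special case. So is a collection of $k$ separate stream summaries with $m$ bits in total.

Let $h:U\to[0,1]$ have independent uniform values. The *plain sketch* stores, for each $i$, the $K$ smallest values of $h$ on $A_i$, or all of them if $N_i<K$. This is the standard bottom-$K$ sketch. The *annotated sketch* also stores, with each value, the type of the element that produced it. The plain sketch takes one pass, and the annotated sketch takes two.

### 3.2 The New Scheme

The scheme has an annotated version, for any $p$, and a plain version, for $p=1$. For a sufficiently small absolute constant $c>0$, put

$$
C=m(2kp+1),\qquad \gamma=\frac{c\,\varepsilon}{kC^3},\qquad R=\left\lceil\frac{k^5C^2}{c\,\varepsilon\gamma^2}\right\rceil,\qquad K=4LR. \tag{1}
$$

Here $L=1$ in the annotated version, and $L=\lceil k^3/(c\,\varepsilon^2\gamma)\rceil$ in the plain version.

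The synthetic stream has $r=2k$ *blocks*, two consecutive ones for each set. A block of set $i$ is a multiset of labels from $U$. It is presented by listing the corresponding items $(i,x)$ in sorted order. A *fresh* label is a uniform element of $U$, independent of everything else.

We use two random constructions.

- A *pattern* for a type $T$ is a set of blocks. Independently for each $i\in T$, choose one of the two blocks of set $i$ uniformly, call it the *owner*, and include it. Include the other block with probability $1/2$.
- A *padding count of width $D$* is a sum of $C$ independent uniform elements of $\{D,\dots,2D-1\}$.

**Algorithm 1 (Answering an overlap query from the sketches).** The input is a plain or annotated sketch, and a streaming algorithm.

1. Let $\widehat N_i$ be the number of values stored for set $i$, if this number is less than $K$. Otherwise let $\widehat N_i=(K-1)/v_i$, where $v_i$ is the largest of these values. Draw $\xi$ uniformly from $[0,1]$ and put $\nu_i=2^{\lfloor\log_2\widehat N_i+\xi\rfloor-\xi}$, with $\nu_i=0$ for an empty set.
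2. Order the sets so that $\nu_1\ge\dots\ge\nu_k$, breaking ties by name. (Items keep the original set names.) Call set $i$ *large* if $\nu_i\ge R$, and *small* otherwise. Put $w_i=\lceil\nu_i/R\rceil$.
3. For each distinct stored value $v$, let $T$ be its annotation. In the plain version, let $T$ consist of the sets for which $v$ is stored. Put $j=\max T$, and discard $v$ if $v>1/w_j$. In the plain version, also remove from $T$ every large $i$ with $\nu_i>L\nu_j$.
4. For each remaining $v$, draw one pattern for $T$ and $w_j$ fresh labels. Put each of these labels in every block of the pattern.
5. For each block $b$ of a large set $i$, draw a padding count $M_b$ of width $D_b=\lceil\gamma\nu_i\rceil$. Add $M_b$ fresh labels to the block.
6. Run the streaming algorithm on the blocks, in order, and return its answer.

### 3.3 The Guarantee of the New Scheme

**Theorem 1.** *Let $k,p,m\ge1$ and $0<\varepsilon<1$. Let the input have Venn vector $\theta$, and suppose that $|U|\ge u^2/\varepsilon$. For each version of Algorithm 1, there is a distribution on streams with Venn vector $\theta$, in which no item occurs more than twice, with the following property. For every $p$-pass algorithm with $m$ qubits, its answer on a stream from this distribution is within total variation distance $\varepsilon$ of the answer of Algorithm 1. The sketch sizes are:*

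*(a) $K=O\big(k^{15}(pm)^8/\varepsilon^3\big)$ for the annotated version, with any $p$;*

*(b) $K=O\big(k^{22}m^{11}/\varepsilon^6\big)$ for the plain version, with $p=1$.*

**Corollary 2.** *Let $u_0\le\sqrt{\varepsilon|U|}$. Suppose that a $p$-pass algorithm with $m$ qubits answers an overlap query, with error probability at most $\eta$, on every stream that has $u\le u_0$ and no item more than twice. Then the query can be answered with error probability at most $\eta+\varepsilon$ on all streams with $u\le u_0$:*

*(a) by a classical two-pass algorithm with $O(kK(k+\log|U|))$ bits, for $K$ as in Theorem 1(a);*

*(b) if $p=1$, from a classical, order-independent, mergeable sketch of $O(kK\log|U|)$ bits, for $K$ as in Theorem 1(b).*

*Proof.* Take $h$ from the random string, and store the sampled elements in place of their hash values. In case (a), add $k$ bits per element in the second pass. Then apply Theorem 1. The last step of Algorithm 1 can be simulated classically, since time is not restricted. ∎

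## 4 An Analysis of the New Scheme

The stream distributions below do not depend on the streaming algorithm. We may therefore fix its random string and a set of answers, and compare the probabilities that the answer lies in this set. We call these *acceptance probabilities*. All constants in $O(\cdot)$ are absolute and independent of $c$ in this section.

### 4.1 Preliminaries

Let $F(S_1,\dots,S_r)\in[0,1]$ be the acceptance probability when the blocks are the multisets $S_1,\dots,S_r$.

**Lemma 1 (Product expansion).** *$F$ is a sum of $4^C$ products $\prod_{b=1}^r f_b(S_b)$, in which every factor takes values in $[-1,1]$.*

*Proof.* The algorithm applies $rp$ channels, each determined by one block. The end-of-pass channel is absorbed into that of the last block. Expand the state in the basis of Pauli matrices at each of the $rp+1$ boundaries. This gives $4^{m(rp+1)}=4^C$ terms.

The factors of a term are an initial coefficient $\operatorname{tr}(Q\rho_0)$, channel entries $2^{-m}\operatorname{tr}(Q'\Lambda(Q))$, and a final coefficient $2^{-m}\operatorname{tr}(EQ)$ with $0\preceq E\preceq I$. They all lie in $[-1,1]$, because a channel does not increase the trace norm of a Hermitian matrix. Group the factors by block. ∎

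Write $\Delta g(j)=g(j+1)-g(j)$. The next lemma turns a bound on high differences into a bound on low differences.

**Lemma 2.** *Let $d\ge3$ be an integer and let $J>0$. Let $g$ map the integers in $[0,\max(J,2)]$ to $[0,1]$. Suppose that $|\Delta^dg(j)|\le(d/(eJ))^d$ whenever $j+d\le J$. Then*

$$|\Delta g(0)|\le \frac{8d^2}{J},\qquad|\Delta^2g(0)|\le\frac{32d^4}{J^2}.$$

*Proof.* Both bounds are trivial if $J<4d^2$. Otherwise, let $q$ be the polynomial of degree less than $d$ that agrees with $g$ at $0,\dots,d-1$. For integers $d\le j\le J$, Newton's formula gives

$$g(j)-q(j)=\sum_{i=0}^{j-d}\binom{j-1-i}{d-1}\Delta^dg(i).$$

The coefficients sum to $\binom jd\le(eJ/d)^d$. Hence $|q|\le2$ at the integers of $[0,J]$.

Let $H=\max_{[0,J]}|q|$. Markov's inequality for polynomials states that $|q'|\le2d^2H/J$ on $[0,J]$. Thus $H\le2+H/2$, so $H\le4$ and $|q'|\le8d^2/J$. A second application gives $|q''|\le16d^4/J^2$. The claim follows because $g=q$ at $0,1,2$. ∎

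We now define four random streams. Fix $\xi$. Until Section 4.5, compute $\nu_i$ from the *true* size $N_i$. Then $\nu_i\le N_i\le2\nu_i$, and $\nu_i$ is independent of $h$. Since $\gamma R\ge1$, every block of a large set $i$ satisfies

$$\gamma\nu_i\le D_b\le2\gamma\nu_i,\qquad CD_b\le M_b\le4C\gamma\nu_i. \tag{2}$$

Give each input element $x$ a fresh label and an independent pattern for $T(x)$. Put its label in the blocks of its pattern. Let $j(x)=\max T(x)$, and draw the padding counts $M_b$.

- In the *reference stream*, each block $b$ of a large set $i$ receives $M_b$ more elements. They are chosen uniformly, without replacement, from the elements of $A_i$ that it lacks. If there are fewer than $M_b$, it receives all of them.
- In the *padded stream*, that block receives $M_b$ fresh labels instead.
- In the plain version, the *trimmed stream* is the padded stream with each $x$ deleted from the blocks of every large $i$ with $\nu_i>L\nu_{j(x)}$. In the annotated version, it equals the padded stream.
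- The *resampled stream* is obtained from the trimmed stream. If $h(x)\le1/w_{j(x)}$, then $x$ is replaced by $w_{j(x)}$ elements with fresh labels, each occupying the same blocks as $x$. Otherwise $x$ is deleted.

Denote their acceptance probabilities by $\pi_{\rm ref},\pi_{\rm pad},\pi_{\rm trim},\pi_{\rm res}$. Unless two labels collide, the reference stream has Venn vector $\theta$ and contains no item more than twice.

### 4.2 Analysis of the Padding

The following lemma is proved in the Appendix.

**Lemma 3.** *Let $y=(y_1,\dots,y_n)$ be fresh labels, and let $t$ be an integer with $n/4\le t\le3n/4$. For $0\le j\le t$, let $S^{(j)}$ consist of the entries of $y$ at a uniformly random set of $t-j$ positions, together with $j$ fresh labels. Suppose that $G(y,S)\in[0,1]$ is a sum of $4^C$ products $a(y)f(S)$ with $|a|,|f|\le1$. Then*

$$\big|\mathbb E\,G(y,S^{(j)})-\mathbb E\,G(y,S^{(0)})\big|=O(C^2j/n).$$

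It implies that the algorithm cannot tell repeated elements from fresh padding.

**Lemma 4.** $|\pi_{\rm ref}-\pi_{\rm pad}|=O(kC^3\gamma+k/R)$.

*Proof.* Consider a block $b$ of a large set $i$. Let $O_b$ be the set of elements of $A_i$ owned by the other block, and let $n_b=|O_b|$. Let $s_b$ be the number of these elements whose pattern includes $b$, and put $t_b=s_b+M_b$.

Here $n_b\sim\mathrm{Bin}(N_i,1/2)$ and, given the owners, $s_b\sim\mathrm{Bin}(n_b,1/2)$. By Chebyshev's inequality, all such blocks satisfy

$$n_b\ge N_i/4,\qquad |s_b-n_b/2|\le n_b/8,$$

except with probability $O(k/R)$. For small $c$, Eq. (2) then gives $M_b\le n_b/8$. Hence $n_b/4\le t_b\le3n_b/4$.

Condition on owners and counts that satisfy these inequalities. The remaining choices of different blocks are independent. In the reference stream, block $b$ holds the elements it owns and a uniform $t_b$-subset of $O_b$. In the padded stream, it holds the elements it owns, a uniform $(t_b-M_b)$-subset of $O_b$, and $M_b$ fresh labels.

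Switch the blocks from the first form to the second, one at a time. When switching $b$, fix the choices of all other blocks, their padding labels, and the labels of all input elements outside $O_b$. Let $y$ list the labels of $O_b$. The other blocks are now functions of $y$, so by Lemma 1 the function $F$ has the form required in Lemma 3. The switch costs $O(C^2M_b/n_b)=O(C^3\gamma)$, and there are at most $2k$ switches. ∎

### 4.3 Analysis of the Trimming

A plain sketch cannot tell whether an element of one set belongs to a much larger set. We show that a one-pass algorithm cannot tell either, when the larger set comes first. This is the only step that uses $p=1$.

**Lemma 5.** *In the plain version, $|\pi_{\rm pad}-\pi_{\rm trim}|=O\big(k\sqrt{k/(\gamma L)}\big)$.*

*Proof.* Fix the patterns, and trim the blocks in stream order. Let $Z$ be the set of elements to be deleted from a block $b$ of set $i$, and suppose that $z=|Z|>0$. Each of them lies in a set $j$ with $\nu_j<\nu_i/L$. Therefore

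$$z\le\frac{2k\nu_i}{L},\qquad \frac z{D_b}\le\frac{2k}{\gamma L}\le1. \tag{3}$$

Every earlier block belongs to a large set $i'$ with $\nu_{i'}\ge\nu_i$. So the elements of $Z$ have already been deleted from all earlier blocks.

Fix $M_b$ and all randomness except the labels of $Z$ and the padding labels of $b$. The state entering block $b$ is now fixed. The state leaving it is a symmetric function of $z+M_b$ independent labels.

Form $\lfloor1+M_b/z\rfloor\ge M_b/z$ disjoint groups of $z$ labels, the first being the labels of $Z$. For independent classical variables $Y_1,Y_2,\dots$ and an $m$-qubit system $\mathsf Q$, the chain rule and Holevo's bound [23] give

$$\sum_l I(Y_l;\mathsf Q)\le I(Y_1,Y_2,\dots;\mathsf Q)\le m\ln2 .$$

By symmetry and Eq. (2), the outgoing state has at most $mz/M_b\le z/D_b$ nats of information about the labels of $Z$.

Let $\rho_Z$ be the outgoing state given these labels, averaged over the padding labels. Let $\bar\rho=\mathbb E\rho_Z$. The quantum Pinsker inequality [23] bounds the information from below by $\frac12\mathbb E\|\rho_Z-\bar\rho\|_1^2$. Hence

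$$\tfrac12\,\mathbb E\|\rho_Z-\bar\rho\|_1\le\sqrt{z/D_b}.$$

The rest of the computation may read the labels of $Z$, but it never reads the padding of $b$ again. We may therefore replace the labels of $Z$, in block $b$ alone, by fresh labels, at a cost of $\sqrt{z/D_b}$.

Block $b$ is now trimmed, but it has $M_b+z$ padding labels. The count $M_b$ has an independent summand that is uniform on $D_b$ consecutive integers. So the laws of $M_b+z$ and $M_b$ are within total variation distance $z/D_b$. Summing over the blocks and using Eq. (3) proves the lemma. ∎

### 4.4 Analysis of the Resampling

A *layout* $\mu$ is a finite multiset of sets of blocks. Give each member of $\mu$ a fresh label, and put this label in the corresponding blocks. Then pad as in step 5 of Algorithm 1. Let $\Phi(\mu)$ be the resulting acceptance probability.

The next lemma is the main estimate. It is proved in the Appendix.

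**Lemma 6.** *Let $B$ be a nonempty set of padded blocks, each of width at least $D$. For any layout $\mu$, let $g(j)$ be the value of $\Phi$ after $j$ copies of $B$ are added to $\mu$. Then, for all $j\ge0$,*

$$|\Delta^2g(j)|=O(k^4C^2/D^2).$$

The bound holds however rarely $B$ occurs in $\mu$. This is why the number of Venn regions does not enter the analysis.

**Lemma 7.** $|\pi_{\rm trim}-\pi_{\rm res}|=O\big(k^5C^2/(\gamma^2R)\big)$.

*Proof.* Fix the patterns, and resample the elements one at a time. Consider an element $x$, with $j=j(x)$ and $w=w_j$. If $w=1$, nothing changes. Otherwise set $j$ is large. Every set containing $x$ is then large, and its blocks have width at least $\gamma\nu_j$.

Condition on the outcomes for the elements already resampled. Let $\mu$ be the current layout without $x$, and let $B$ be the set of blocks that $x$ occupies. With $g$ as in Lemma 6, resampling $x$ changes the acceptance probability by

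$$
\left|\frac{g(w)}w+\Big(1-\frac1w\Big)g(0)-g(1)\right|
=\frac{|g(w)-g(0)-w\Delta g(0)|}{w}
\le\frac{w-1}2\,\sup|\Delta^2g|.
$$

Since $w-1\le\nu_j/R$, Lemma 6 bounds this by $O\big(k^4C^2/(\gamma^2R\nu_j)\big)$. At most $2\nu_j$ elements have $j(x)=j$. Sum over these elements and over $j$. ∎

### 4.5 Proof of Theorem 1

We first show that, with high probability, Algorithm 1 generates the resampled stream.

If $N_i<K$, then $\widehat N_i=N_i$. Otherwise $v_i\sim\mathrm{Beta}(K,N_i-K+1)$, so $\widehat N_i$ has mean $N_i$ and variance at most $N_i^2/(K-2)$. Given $\widehat N_i$, the probability over $\xi$ that $\widehat N_i$ and $N_i$ round differently is at most

$$\min\{1,|\log_2(\widehat N_i/N_i)|\}\le2\,|\widehat N_i/N_i-1|.$$

Hence step 1 finds all the $\nu_i$ used in the analysis, except with probability $O(k/\sqrt K)$.

For a large set $i$, the number of its hash values in $[0,LR/\nu_i]$ is binomial with mean at most $2LR$. By Chebyshev's inequality, all these numbers are less than $K=4LR$, except with probability $O(k/R)$. A small set has fewer than $2R$ elements and is stored in full.

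Assume that neither exception occurs. Since $1/w_j\le R/\nu_j$, we have:

> (∗) If $x\in A_i$ and $h(x)\le1/w_j$, and if $i$ is small or $\nu_i\le L\nu_j$, then $h(x)$ is stored for set $i$.

In particular, (∗) applies to every $i\ge j$.

If $h(x)\le1/w_{j(x)}$, then $h(x)$ is stored for set $j(x)$. Step 3 therefore computes $j=j(x)$ and keeps the value. Conversely, suppose that step 3 keeps $h(x)$ with index $j$. By (∗), no later set contains $x$, so $j=j(x)$.

In the annotated version, the type used for a kept value is $T(x)$. In the plain version, (∗) shows that it is exactly the trimmed type. Thus Algorithm 1 can be coupled to produce the resampled stream.

Combine this with Lemmas 4, 5 and 7, and average over $\xi$. The acceptance probability of Algorithm 1 differs from that of the reference stream by

$$
O\!\left(kC^3\gamma+\frac{k^5C^2}{\gamma^2R}+\frac k{\sqrt R}\right),
$$

plus $O\big(k\sqrt{k/(\gamma L)}\big)$ in the plain version. By Eq. (1) and the choice of $L$, the total is $O(\sqrt c\,\varepsilon)$. This is at most $\varepsilon/2$ for small $c$.

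Finally, condition the reference stream on its $u$ labels being distinct. This changes its law by at most $u^2/(2|U|)\le\varepsilon/2$, and gives the distribution in the theorem.

With $c$ now fixed, $R=O(k^7C^8/\varepsilon^3)$, and $L=O(k^4C^3/\varepsilon^3)$ in the plain version. The bounds on $K$ follow from $C\le3kpm$. ∎

## 5 Consequences and Limits

### 5.1 Streams Without Repetitions

Repetitions were used only to imitate padding. They are not needed if the query itself tolerates padding. A *$\delta$-padding* of $\theta$ is obtained by adding to each $A_i$ at most $\delta N_i$ new elements that belong to no other set.

**Theorem 3.** *Let $0<\delta\le1$. For every $p$-pass algorithm with $m$ qubits, there is an estimator on annotated sketches of size $K=\mathrm{poly}(k,p,m,1/\delta,1/\varepsilon)$ with the following property. Suppose that the input has Venn vector $\theta$ and that $|U|\ge(k+1)^2u^2/\varepsilon$. Suppose also that, on every repetition-free stream whose Venn vector is a $\delta$-padding of $\theta$, the algorithm returns an answer acceptable for $\theta$ with probability at least $1-\eta$. Then the estimator does so with probability at least $1-\eta-\varepsilon$. If $p=1$, plain sketches suffice.*

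*Proof.* Replace $\gamma$ by $\delta\gamma$, and recompute $R$, $L$ and $K$. Let the pattern for $T$ consist of the first block of each set in $T$. Leave the second blocks empty and unpadded.

By Eq. (2), set $i$ receives at most $\delta N_i$ padding labels. The padded stream thus uses at most $(k+1)u$ labels, which are distinct except with probability $\varepsilon/2$. When they are distinct, it is a repetition-free stream whose Venn vector is a $\delta$-padding of $\theta$.

Sections 4.3–4.5 did not use the distribution of the patterns. They show that the modified Algorithm 1 simulates the padded stream with error at most $\varepsilon/2$. ∎

### 5.2 An Exponential Lower Bound

By Theorem 1, a streaming lower bound follows from a calculation about samples. The next query is related to the collision problem, whose two-party version is treated in [12].

**Corollary 4.** *Let $|U|\ge20\cdot4^k$. Suppose that a $p$-pass algorithm with $m$ qubits approximates the number of nonempty Venn regions within a factor $2^{k/5}$, with probability at least $2/3$, on all streams with $u\le2^k$. Then $pm=\Omega(2^{k/32}/k^2)$.*

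*Proof.* Let $k$ be large and put $q=\lfloor2^{k/2}\rfloor$. Consider two random inputs with $2^k$ elements.

In the first, the elements have independent uniform nonempty types. The number of nonempty regions has mean at least $(1-1/e)(2^k-1)$ and variance $O(2^k)$. So it is at least $2^{k-1}$ with probability $1-o(1)$.

In the second, draw a list of $q$ independent uniform nonempty types. Give each element the type at a uniformly random position of the list. There are at most $q$ nonempty regions.

Apply Theorem 1(a) with $\varepsilon=1/20$. The annotated sketches of the two inputs must be at total variation distance at least $1/5$.

We claim that $K=\Omega(2^{k/4})$, and may assume that $4K\le2^k$. Consider the $4K$ elements with the smallest hash values. Their types in the two inputs can be coupled to agree unless a list position repeats, which has probability at most $8K^2/q$. In the first input, each set contains at least $K$ of these elements, except with total probability at most $k/K=o(1)$. In that case these elements determine the sketch.

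Hence $8K^2/q\ge1/5-o(1)$, which proves the claim. It follows that $k^{15}(pm)^8=\Omega(2^{k/4})$. ∎

### 5.3 What Cannot Be Improved

Three examples, each with two sets, show the limits of Theorem 1.

**Repetitions are necessary.** On repetition-free streams, $A_1=A_2$ can be tested in one pass with two bits and error $1/4$. Assign two random bits to each element of $U$, and take their XOR over all items. In contrast, removing one element from $A_2$ when $A_1=A_2$ changes the annotated sketch with probability at most $K/u$. So sketches need $K=\Omega(u)$.

**The second pass is necessary.** Suppose that $A_2=\{x\}$, and the query is whether $x\in A_1$. Two passes and $O(\log|U|)$ bits suffice. Removing $x$ from $A_1$ changes the plain sketch with probability at most $K/u$. By Theorem 1(b), one pass requires $u^{\Omega(1)}$ qubits.

**The exponent of $p$ is at least two.** Consider deciding whether $A_1\cap A_2$ is empty, when no item occurs more than twice. We adapt the protocol of [5]. Hash $U$ into $u$ buckets, so that with high probability each bucket receives $O(\log u)$ items. Then run Grover's search for a bucket that contains a common element.

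One query takes two passes. The first pass, controlled on the bucket index, accumulates the item count and the first $O(\log u)$ power sums of the labels for each set. The sums are taken modulo a prime of $O(\log|U|)$ bits that exceeds $|U|$ and the stream length. They determine the contents of the bucket, so the required phase can be applied. The second pass erases the counts and sums.

This uses $O(\sqrt u)$ passes and $O(\log^2|U|)$ qubits. On the other hand, take disjoint sets of size $u/2$, and add one element of $A_1$ to $A_2$. The annotated sketch changes with probability at most $4K/u$, so $K=\Omega(u)$ is needed. With $|U|=\mathrm{poly}(u)$, this rules out every bound of the form $K=p^{2-\Omega(1)}\mathrm{poly}(m)$ in Theorem 1(a).

## 6 Conclusion

We studied overlap queries on many sets, presented as streams with repetitions over a large universe. Up to polynomial factors, the bottom-$K$ sketch matches every one-pass algorithm, and one further pass matches every multi-pass algorithm, classical or quantum. The loss is polynomial in the number of sets and is independent of their sizes. Hence restricting attention to hash-based samples, as is done in the work on intersection estimators, cannot miss a superpolynomial improvement.

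Our exponents are large, and we do not claim that they are tight. Two questions remain open: the correct exponents, and whether $K$ must grow with $k$ at all.

## Appendix

**Proof of Lemma 3.** Put $g(j)=\mathbb E\,G(y,S^{(j)})$, and consider one product $a(y)f(S)$. View $f$ as a symmetric function of $t$ independent labels $z_1,\dots,z_t$. Its Hoeffding decomposition [14] is

$$f=\sum_{I\subseteq[t]}f_{|I|}(z_I),\qquad\sum_{i=0}^t\binom ti\|f_i\|_2^2\le1,$$

where each $f_i$ is symmetric and has mean zero in each argument separately.

Terms that involve a fresh label vanish on averaging. A fixed set of $i$ positions of $y$ is selected with probability $\binom{t-j}i/\binom ni$. Therefore

$$
\mathbb E\big[a(y)f(S^{(j)})\big]=\sum_{i=0}^t\lambda_i\frac{\binom{t-j}i}{\binom ti},
\qquad
\lambda_i=\frac{\binom ti}{\binom ni}\,\mathbb E\Big[a(y)\sum_{I\subseteq[n],\,|I|=i}f_i(y_I)\Big].
$$

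The functions $f_i(y_I)$ are orthogonal. By the Cauchy–Schwarz inequality,

$$|\lambda_i|\le\frac{\binom ti}{\binom ni}\binom ni^{1/2}\|f_i\|_2\le\left(\frac{\binom ti}{\binom ni}\right)^{1/2}\le(t/n)^{i/2}\le(7/8)^i.$$

For $j+d\le t$, the $d$-th difference of $\binom{t-j}i$ with respect to $j$ is $(-1)^d\binom{t-j-d}{i-d}$. Its absolute value is at most

$$\binom{t-d}{i-d}=\binom ti\binom id\Big/\binom td.$$

Also, $\sum_i\binom id(7/8)^i=8\cdot7^d$. Take $d=C\ge3$ and sum over the $4^C$ products:

$$|\Delta^Cg(j)|\le\frac{4^C\cdot8\cdot7^C}{\binom tC}\le\left(\frac{56\,C}t\right)^C.$$

The lemma is trivial if $t<4$ or $j>t/2$. Otherwise, apply Lemma 2 with $J=t/(56e)$ to the function $g(j_0+\cdot)$, for each $j_0<j$. This gives $|\Delta g(j_0)|=O(C^2/t)$. Summing over $j_0$ and using $t\ge n/4$ completes the proof. ∎

**Proof of Lemma 6.** We bound the $C$-th difference of $g$ and then apply Lemma 2. For this we need a class of functions that is preserved by taking differences.

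*Chains.* A *chain* is a function of the form

$$\Gamma(S_1,\dots,S_r)=X_1(S_1)X_2(S_2)\cdots X_r(S_r).$$

Here $X_b(S):H_b\to H_{b-1}$ are linear maps between finite-dimensional real Hilbert spaces, and $H_0=H_r=\mathbb R$. The *weight* of the chain is $\prod_b\sup_S\|X_b(S)\|$.

Let $\|G\|_*$ be the infimum of the total weight over all representations of $G$ as a finite sum of chains. Then $|G|\le\|G\|_*$ pointwise. Lemma 1 gives $\|F\|_*\le4^C$.

We use three operators.

- $E_b$ adds one fresh label to $S_b$ and averages over it.
- $P$ is the product, over the padded blocks, of $P_b=D_b^{-1}\sum_{l=D_b}^{2D_b-1}E_b^{\,l}$.
- $\partial G=\mathbb E_y\,G(S^y)-G(S)$. Here $y$ is one fresh label, $S_b^y=S_b+y$ for $b\in B$, and $S_b^y=S_b$ otherwise.

These operators commute, because addition of multisets is commutative. The operator $P^C$ performs exactly the padding of Algorithm 1. We claim that

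$$\|\partial PG\|_*\le\frac{3r^2}D\,\|G\|_*. \tag{4}$$

It suffices to prove this for a chain $\Gamma$ whose factors have norm at most 1. Then $P\Gamma=V_1\cdots V_r$, where $V_b=P_bX_b$ for padded blocks and $V_b=X_b$ otherwise. All $V_b$ have norm at most 1. For $b\in B$, put

$$W_b(y)=V_b(S_b+y)-V_b(S_b).$$

*One block.* Since $E_bP_b-P_b=(E_b^{2D_b}-E_b^{D_b})/D_b$, we have

$$\|\mathbb E_yW_b(y)\|\le2/D. \tag{5}$$

Fix a unit vector $v$ and an integer $l\ge D$. The vector $X_b(S_b+y_0+\dots+y_l)v$ has norm at most 1, and is a symmetric function of the independent labels $y_0,\dots,y_l$. Its centered conditional expectations given single labels are its projections onto $l+1$ mutually orthogonal subspaces of $L^2$. By symmetry and Bessel's inequality, each has squared norm at most $1/(l+1)\le1/D$.

Average over $l$. By convexity, $V_b(S_b+y)v$ has variance at most $1/D$ as a function of $y$. Together with Eq. (5), this gives

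$$\mathbb E_y\|W_b(y)v\|^2\le\frac1D+\frac4{D^2}\le\frac5D. \tag{6}$$

The same argument proves Eq. (6) for the adjoint $W_b(y)^*$. These bounds hold for every $S_b$.

*All blocks.* In $P\Gamma(S^y)$, write each factor with $b\in B$ as $V_b+W_b(y)$, and expand. The term without any $W$ cancels in $\partial P\Gamma$. Group the other terms by the first and last positions at which $W$ is chosen.

If both positions equal $b$, then averaging over $y$ gives a chain with $\mathbb E_yW_b(y)$ in position $b$. By Eq. (5), its weight is at most $2/D$.

If the positions are $a<b$, the group sums to

$$
V_1\cdots V_{a-1}\;\mathbb E_y\Big[W_a(y)\prod_{a<l<b}V_l(S_l^y)\;W_b(y)\Big]\;V_{b+1}\cdots V_r .
$$

This is again a chain. To see this, replace $H_l$ by $L^2(U;H_l)$ for $a\le l<b$, with the uniform measure on $U$. Use the following factors.

- In position $b$, use the map $v\mapsto(W_b(y)v)_{y\in U}$. By Eq. (6), its norm is at most $\sqrt{5/D}$.
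- In a position $l$ with $a<l<b$, use the map that applies $V_l(S_l^y)$ in coordinate $y$. Its norm is at most 1.
- In position $a$, use the map $\varphi\mapsto\mathbb E_y[W_a(y)\varphi(y)]$. It is the adjoint of $v\mapsto(W_a(y)^*v)_{y\in U}$, so its norm is at most $\sqrt{5/D}$.

Each factor depends only on its own block, and the weight is at most $5/D$. The total weight of all groups is at most

$$\frac{2r}D+\binom r2\frac5D\le\frac{3r^2}D,$$

which proves Eq. (4).

*Iteration.* Applying Eq. (4) $C$ times gives, pointwise,

$$|\partial^CP^CF|=|(\partial P)^CF|\le\left(\frac{12r^2}D\right)^C.$$

Adding one copy of $B$ to a layout adds one fresh label to every block of $B$. Hence $\Delta^Cg(j)$ is an average of values of $\partial^CP^CF$, and it obeys the same bound for every $j\ge0$.

The function $g$ takes values in $[0,1]$. Apply Lemma 2 to $g(j+\cdot)$, with $d=C$ and $J=CD/(12er^2)$. We obtain

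$$|\Delta^2g(j)|\le\frac{32C^4}{J^2}=O\!\left(\frac{k^4C^2}{D^2}\right).\qquad∎$$
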